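# Optimal Efficient Weak Learning from Label Proportions on Large Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

In *learning from label proportions* (LLP), a learner sees bags of feature-vectors and is told only how many members of each bag are labeled $1$. A classifier *satisfies* a bag if it reproduces this count. Makhija and Saket showed that an oracle satisfying a small fraction of large bags yields a strong learner for small bags. We ask how accurate such an oracle can be if it must run in polynomial time, when the labels are realizable and any classifier is allowed.

For bags of size at most $q$ the answer is $\sqrt{2/(\pi q)}$, up to a factor $1\pm q^{-\Omega(1)}$. Rounding a linear program attains this accuracy, and exceeding it is NP-hard. When all bags have size $q$ and a common label proportion $p\le 1/2$, we also find the second-order term. Labeling by a $p$-biased coin can be improved by the factor
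$$1+(1+o(1))\,\frac{p}{2(1-p)\ln q}$$
using semidefinite programming, and any larger constant in this term is NP-hard to attain. Both hardness results have perfect completeness and hold against arbitrary classifiers.

## 1 Introduction

A supervised learner is given a $\{0,1\}$-label for each training feature-vector. In learning from label proportions (LLP), the feature-vectors are grouped into *bags*, and each bag $B$ comes only with the sum $\sigma$ of its labels. The learner must still output a classifier $h$ on feature-vectors. Its *accuracy* is the fraction of bags for which $\sum_{x\in B}h(x)=\sigma$.

Makhija and Saket [MS25] studied whether low accuracy can be converted into high accuracy in this setting. They showed that reweighting the bags cannot do so, but that merging them can. Suppose an oracle $\mathcal O_{q,\alpha}$ returns a classifier of accuracy $\alpha$ on bags of size at most $q$. Applied to unions of bags of size $k$, it gives a classifier with error $O(k/(\alpha^2q))$ on the original bags. The oracle is an assumption of their theorem, which leads to our first question:

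*for which accuracies $\alpha$ can the oracle $\mathcal O_{q,\alpha}$ be implemented in polynomial time?*

Some promise on the data is needed. If one bag is listed with all $q+1$ possible labels, then no classifier has accuracy above $1/(q+1)$. We make the usual promise that the counts come from a true labeling.

Together with the PCP theorem, the reduction of [MS25] limits efficient oracles to accuracy $C/\sqrt q$ for an unspecified constant $C$. We show that the threshold is $\sqrt{2/(\pi q)}$, with polynomially small relative error. An oracle slightly above this threshold can be turned into a learner that makes no errors at all.

The threshold is also, asymptotically, the accuracy of a fair coin on bags in which half the labels are $1$. This suggests a finer question:

*if all bags have the same label proportion, by how much can an efficient learner beat a coin that ignores the data?*

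For proportion $1/2$, the best relative gain is $(1+o(1))/(2\ln q)$. We determine the corresponding constant for every rational proportion.

### 1.1 Previous Related Work

**Learning from Label Proportions.** Earlier bounds on bag accuracy restrict the output classifier. Saket [Sak21, Sak22] gave algorithms for halfspaces on bags of size two and three. He also showed that accuracy $1/q+\varepsilon$ is NP-hard to achieve using functions of constantly many halfspaces. Guruswami and Saket [GS23] proved hardness for learning ORs and parities with restricted hypotheses. The oracle of [MS25] may return any classifier, so these bounds do not apply to it.

**Cardinality constraints.** With unrestricted classifiers, LLP is a constraint satisfaction problem whose constraints read "exactly $\sigma$ of these variables equal $1$". For $\sigma=1$, Guruswami and Trevisan [GT05] obtained the ratio $1/e$ on satisfiable instances by rounding a linear program, and proved hardness approaching $1/e$ for large arity. Our first algorithm is the same rounding applied to general $\sigma$; the new part of Theorem 1.1 is its optimality. Guruswami and Lee [GL17] studied when symmetric constraints of fixed arity can be approximated better than by a biased coin. We know of no earlier determination of the size of this gain for growing $q$ and $\sigma=pq$.

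**Gaussian rounding and hardness.** Rounding by truncated Gaussian projections appears in Feige and Langberg [FL06] and Charikar and Wirth [CW04]. Khot and O'Donnell [KO09] proved that its logarithmic loss for Max-Cut-Gain is necessary under the Unique Games Conjecture. Khot and Moshkovitz [KM13] proved hardness, with imperfect completeness, of finding nontrivial approximate solutions to homogeneous real equations.

We take two ideas from [GRSW16, BRS17]: decoding large linear coefficients through Smooth Label Cover, and treating the remaining linear forms as Gaussian. Our four-query linearity test is a real-valued form of direct sum testing (see [DG19]).

### 1.2 Problem Definition and Our Results

A *bag* is a finite set $B$ of distinct feature-vectors with an aggregate label $\sigma\in\{0,\dots,|B|\}$. A *collection* is a list of bags with nonnegative weights summing to $1$. A *classifier* is any $\{0,1\}$-labeling of the feature-vectors in the collection, and its accuracy is the total weight of the bags it satisfies. The collection is *realizable* if some classifier satisfies every bag. Weights can be removed by repeating bags, with arbitrarily small additive error [MS25, Appendix B].

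A collection is *$(q,p)$-uniform* if every bag has size $q$ and label $pq$. On such a collection, independent $p$-biased labels have expected accuracy
$$\beta(q,p):=\binom q{pq}p^{pq}(1-p)^{(1-p)q}=\frac{1+O(1/q)}{\sqrt{2\pi p(1-p)q}}.\tag{1}$$
By exchanging the two labels we may assume $p\le1/2$.

Asymptotic notation refers to $q\to\infty$, with constants that may depend on $p$, $\varepsilon$ and $\omega$ below. In each hardness statement $q$ is a fixed constant, and the collection is the input.

#### 1.2.1 Our Results

Our first theorem locates the threshold for general collections. Its two parts are proved in Sections 3.1 and 5.

**Theorem 1.1 (Arbitrary proportions).**

(Algorithm): *There is a randomized polynomial-time algorithm $\mathcal A_1$ which, on any realizable collection of bags of size at most $q$, satisfies each bag with probability at least $e^{-1/(3q)}\sqrt{2/(\pi q)}$.*

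(Hardness): *For every $\omega\in(0,1/4]$ there is $c>0$ such that, for all large even $q$, it is NP-hard to distinguish realizable collections from those on which every classifier has accuracy at most*
$$(1+q^{-c})\sqrt{2/(\pi q)}.$$
*This holds even when all bags have size $q$ and labels in $[q/2-q^{1/2+\omega},\,q/2]$.*

For odd $q$, bags of size $q-1$ give the same bound with a smaller $c$. We obtain a weak to strong statement at the threshold.

**Corollary 1.2.** *Fix a large $q$ and let $c$ be as above. Suppose an oracle has accuracy greater than $(1+q^{-c})\sqrt{2/(\pi q)}$ on all realizable collections of bags of size at most $q$. Then one can use it to find, in polynomial time, a classifier of accuracy $1$ for any realizable collection with bags of any size.*

Here $q$ depends on neither the target error nor the size of the target bags. However, the oracle is run on newly constructed feature-vectors, whereas [MS25] use only the original ones.

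The next theorem shows that a larger gain is available when the proportions are exactly equal. Its two parts are proved in Sections 3.2 and 6.

**Theorem 1.3 (A common proportion).** *Fix a rational $p\in(0,1/2]$ and $\varepsilon\in(0,1)$. The following hold for all large $q$ such that $pq$ is an integer.*

(Algorithm): *There is a randomized polynomial-time algorithm $\mathcal A_2$ which, on any realizable $(q,p)$-uniform collection, satisfies each bag with probability at least*
$$\beta(q,p)\left(1+\frac{(1-\varepsilon)\,p}{2(1-p)\ln q}\right).$$

(Hardness): *It is NP-hard to distinguish realizable $(q,p)$-uniform collections from $(q,p)$-uniform collections on which every classifier has accuracy at most*
$$\beta(q,p)\left(1+\frac{(1+\varepsilon)\,p}{2(1-p)\ln q}\right).$$

In both reductions the feature-vectors can be taken to be standard basis vectors. The hardness therefore holds even if the true labeling is promised to be a halfspace, or an OR of coordinates.

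### 1.3 Overview of Techniques

**The algorithms.** Suppose each $x$ is labeled $1$ independently with probability $\varphi_x$, where $\sum_{x\in B}\varphi_x=\sigma$. The bag is then satisfied with probability about $(2\pi V)^{-1/2}$, where $V=\sum_{x\in B}\varphi_x(1-\varphi_x)$. A linear program finds such probabilities, and $V\le q/4$ always holds.

On a uniform collection we lower $V$ by adding a Gaussian perturbation that sums to zero on every bag. Values leaving $[0,1]$ must be clipped, and a bag can tolerate clipping on about a $q^{-1/2}$ fraction of its members. A perturbation of variance $\eta$ falls below $-p$ with probability about $e^{-p^2/(2\eta)}$. Equating the two gives $\eta=p^2/\ln q$, which is the source of the constant in Theorem 1.3.

**From linear tests to bags** (Lemma 4.1). Our reductions force every classifier to behave like independent rounding. We replace each variable by many copies, so that a classifier induces a fractional value for that variable. As in [MS25], a large bag is a union of small random pieces.

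We add linear tests to this union, each repeated a random number of times. A violated test makes the count drift with the number of repetitions, so an exact match is unlikely. Using several scales of repetition, a negligible part of the bag detects mean squared test error as small as $q^{-1/2+o(1)}$. If the test error is smaller than this, the rest of the bag bounds the accuracy in terms of the rounding variance.

**The tests** (Theorems 1.1 and 1.3). When labels may vary, a test can fix a variable to $0$. The fractional values then describe probability distributions over Label Cover labels, and soundness forces the variance to be nearly maximal.

With a common proportion, our tests are homogeneous and the fractional solutions are signed linear forms. Smooth Label Cover forces their coefficients to be small. These forms then have Gaussian lower tails, so they stay nearly nonnegative only if their variance is at most about $p^2/\ln q$.

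## 2 Preliminaries

**Lemma 2.1 (Hoeffding [Hoe63], [Hoe56, Theorem 5]).**

(i) *If $S$ is a sum of $n$ independent variables, each lying in an interval of length $\ell$, then $\Pr[|S-\mathbb ES|\ge t]\le2\exp(-2t^2/(n\ell^2))$.*

(ii) *If $S$ is a sum of $n$ independent Bernoulli variables and $\mathbb ES=\sigma$ is an integer, then $\Pr[S=\sigma]\ge\beta(n,\sigma/n)$.*

We also use the following classical estimate.

**Lemma 2.2 (Local limit theorem).** *Let $S$ be a sum of independent Bernoulli variables, with mean $\mu$ and variance $V\ge1$. For every integer $j$,*
$$\Pr[S=j]=(2\pi V)^{-1/2}e^{-(j-\mu)^2/(2V)}+O(1/V),$$
*where the implied constant is absolute.*

*Proof.* Let $|t|\le\pi$. The characteristic function of a centered Bernoulli variable of variance $v$ differs from $e^{-vt^2/2}$ by $O(v|t|^3)$. Both have modulus at most $e^{-2vt^2/\pi^2}$. Replacing the factors one at a time gives
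$$\big|\mathbb Ee^{it(S-\mu)}-e^{-Vt^2/2}\big|=O\big(V|t|^3e^{-2Vt^2/\pi^2}\big).$$
The integral of the right side is $O(1/V)$, as is $\int_{|t|>\pi}e^{-Vt^2/2}\,dt$. Fourier inversion completes the proof. ∎

### 2.1 Label Cover

A *Label Cover* instance is a bipartite graph with a map $\pi_e:[R]\to[R]$ for each edge $e=(u,w)$. A labeling $\Lambda$ of the vertices by $[R]$ satisfies $e$ if $\pi_e(\Lambda(u))=\Lambda(w)$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

**Theorem 2.3 ([ALMSS98, Raz98]).** *There is $C_0\ge1$ such that, for every $\gamma\in(0,1/2)$ and some $R\le\gamma^{-C_0}$, it is NP-hard to distinguish Label Cover instances of value $1$ from those of value at most $\gamma$.*

A *Smooth Label Cover* instance is a regular graph with a map $\pi_{e,u}:[R]\to[R']$ for each edge $e$ and each endpoint $u$ of $e$. The edge $e=\{u,w\}$ is satisfied if $\pi_{e,u}(\Lambda(u))=\pi_{e,w}(\Lambda(w))$.

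**Theorem 2.4 ([GRSW16]).** *There is $c_0>0$ such that, for all positive integers $r,T$, there are $R,R'$ for which it is NP-hard to distinguish Smooth Label Cover instances of value $1$ from those of value at most $2^{-c_0r}$. The instances have the following properties.*

- *Every preimage $\pi_{e,u}^{-1}(j)$ has size at most $d=4^r$.*
- *For each vertex $u$ and labels $i\ne i'$, a random edge $e$ at $u$ has $\pi_{e,u}(i)=\pi_{e,u}(i')$ with probability at most $1/T$.*

## 3 Weak Learners for Large Bags

### 3.1 Linear programming algorithm $\mathcal A_1$

Algorithm $\mathcal A_1$ finds values $\varphi_x\in[0,1]$ with $\sum_{x\in B}\varphi_x=\sigma$ for every bag $(B,\sigma)$. These exist by realizability. It then labels each $x$ by $1$ independently with probability $\varphi_x$.

Consider a bag of size $n\le q$. If $\sigma\in\{0,n\}$, it is always satisfied. Otherwise put $v=\sigma(n-\sigma)/n\in[1/2,q/4]$. By Lemma 2.1(ii) and Stirling's bounds, the bag is satisfied with probability at least
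$$\beta(n,\sigma/n)\ge(2\pi v)^{-1/2}e^{-1/(12v)}.$$
The right side decreases for $v\ge1/6$. Substituting $v=q/4$ proves the first part of Theorem 1.1.

### 3.2 Semidefinite programming algorithm $\mathcal A_2$

Figure 1 gives the algorithm, with parameters
$$\lambda=\frac{1-2p}{2(1-p)}\in[0,\tfrac12),\qquad M=\sqrt{\ln q+8\ln\ln q},\qquad\kappa=\frac1M\sqrt{\frac p{1-p}}.$$

> **Input:** A realizable $(q,p)$-uniform collection.
>
> **Steps:**
> 1. Find a unit vector $\mathbf v_0$ and vectors $\mathbf v_x$ such that $\|\mathbf v_x\|^2=\langle\mathbf v_x,\mathbf v_0\rangle$ for each $x$, and $\sum_{x\in B}\mathbf v_x=pq\,\mathbf v_0$ for each bag $B$.
> 2. Put $m_x=\langle\mathbf v_x,\mathbf v_0\rangle$ and $\mathbf u_x=\mathbf v_x-p\mathbf v_0$. Sample a standard Gaussian vector $\mathbf g$, and set $y_x=p+\lambda(m_x-p)+\kappa\langle\mathbf g,\mathbf u_x\rangle$.
> 3. Let $\varphi_x$ be the point of $[0,1]$ nearest to $y_x$. Label each $x$ by $1$ independently with probability $\varphi_x$.
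>
> *Figure 1: Algorithm $\mathcal A_2$.*

Step 1 is a semidefinite program, and a satisfying classifier $h$ gives the feasible solution $\mathbf v_x=h(x)\mathbf v_0$. As usual, we ignore the exponentially small error in solving it. Since $m_x=\|\mathbf v_x\|^2\ge m_x^2$, we have $m_x\in[0,1]$.

**Lemma 3.1.** *The mean $c_x$ and standard deviation $s_x$ of $y_x$ satisfy $Ms_x\le c_x\le1/2$. Consequently,*
$$\mathbb E|\varphi_x-y_x|\le e^{-M^2/2}\qquad\text{and}\qquad\operatorname{Var}\varphi_x\ge(1-o(1))s_x^2.$$

*Proof.* The mean $c_x=p+\lambda(m_x-p)$ lies in $[p(1-\lambda),1/2]$. Also,
$$\|\mathbf u_x\|^2=p(1-p)+(1-2p)(m_x-p).\tag{2}$$
Hence $(Ms_x)^2=p^2+2p\lambda(m_x-p)\le c_x^2$.

Write $y_x=c_x+s_xZ$ with $Z$ standard normal. Clipping requires $|Z|>M$, so
$$\mathbb E|\varphi_x-y_x|\le2s_x\,\mathbb E(Z-M)_+\le e^{-M^2/2}.$$
Gaussian integration by parts gives $\operatorname{Cov}(\varphi_x,Z)\ge s_x\Pr[|Z|<M]$. The variance bound follows by Cauchy–Schwarz. ∎

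**Analysis for a fixed bag.** All sums below are over $x\in B$. Define
$$V_0=p(1-p)q,\quad V=\sum\varphi_x(1-\varphi_x),\quad\Delta=\sum|\varphi_x-y_x|,\quad Q=\frac1{V_0}\sum\langle\mathbf g,\mathbf u_x\rangle^2.$$
Step 1 gives $\sum m_x=pq$ and $\sum\mathbf u_x=0$. Therefore $\sum y_x=pq$ and $\sum(m_x-p)^2\le V_0$. By (2), $\sum\|\mathbf u_x\|^2=V_0$, and so $\sum s_x^2=\kappa^2V_0$.

Lemma 3.1 gives $\mathbb E\Delta\le\sqrt q/\ln^4q$, and the Gaussian fourth moment gives $\mathbb EQ^2\le3$. By Markov's inequality, the event
$$G=\{\Delta\le\sqrt q/\ln^2q\ \text{ and }\ \kappa^2Q\le1/16\}$$
has probability $1-O(\ln^{-2}q)$.

On $G$, the triangle inequality gives $\sum(y_x-p)^2\le(\frac12+\frac14)^2V_0$. Clipping does not decrease $y(1-y)$, so
$$V\ge\sum y_x(1-y_x)=V_0-\sum(y_x-p)^2\ge\tfrac7{16}V_0.$$
Moreover, $|\sum\varphi_x-pq|\le\Delta$. By Lemma 2.2, for each $\mathbf g\in G$ the bag is satisfied with probability at least $(1-O(\ln^{-4}q))(2\pi V)^{-1/2}$.

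It remains to average over $\mathbf g$. From the identity
$$V=V_0+(1-2p)\sum(\varphi_x-p)-\sum(\varphi_x-p)^2$$
and Lemma 3.1, we obtain
$$\mathbb EV\le V_0+\mathbb E\Delta-\sum\operatorname{Var}\varphi_x\le V_0\big(1-(1-o(1))\kappa^2\big).$$
Hölder's inequality gives $\mathbb E[\mathbf 1_GV^{-1/2}]\ge\Pr[G]^{3/2}(\mathbb EV)^{-1/2}$. Thus the bag is satisfied with probability at least
$$(2\pi V_0)^{-1/2}\big(1+(1-o(1))\kappa^2/2\big).$$
Since $\kappa^2=(1-o(1))\,p/((1-p)\ln q)$, the first part of Theorem 1.3 follows from (1).

## 4 From Linear Tests to Large Bags

Write $p=a/b\le1/2$ with positive integers $a,b$. For a function $\varphi$ on variables and a tuple $P$ of variables, let $\varphi(P)$ be the sum of $\varphi$ over the entries of $P$, counted with multiplicity.

A *system of width $k$* consists of a finite set $\mathcal V$ of variables and two explicitly listed distributions:

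- a distribution over *tests* $(P,P',\tau)$, where $P,P'\in\mathcal V^k$ and $\tau\in\{0,1\}$;
- a distribution over *blocks* $U\in\mathcal V^b$.

A test whose two tuples have a common length less than $k$ is padded by adding the same variables to both. A *solution* is a map $z:\mathcal V\to\{0,1\}$ with $z(P)-z(P')=\tau$ for every test and $z(U)=a$ for every block.

For $\varphi:\mathcal V\to[0,1]$, the *error* of a test is $\mathsf e=\varphi(P)-\varphi(P')-\tau$. With $v$ a uniformly random entry of a random block, define
$$\mathsf{err}(\varphi)=\mathbb E\,\mathsf e^2,\qquad\mathsf{mean}(\varphi)=\mathbb E\,\varphi(v),\qquad\mathsf{var}(\varphi)=\mathbb E\,\varphi(v)(1-\varphi(v)).$$

**Lemma 4.1.** *Let $q$ be a multiple of $b$ that is sufficiently large in terms of $p$. Fix $k\ge1$, $\delta\in(0,1)$ and $\zeta\in[q^{-1/4},1/10]$ such that*
$$W:=k^3\sqrt q\,(\ln^5q)/\delta\ \le\ \zeta q.$$
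*Any system of width $k$ can be converted in polynomial time into a collection of bags of size $q$ with the following properties.*

1. *All labels lie in $[pq-W,pq]$. They all equal $pq$ if every test has $\tau=0$.*
2. *If the system has a solution, then the collection is realizable.*
3. *Let $\nu\in[p/4,1/4]$. Suppose $\mathsf{var}(\varphi)\ge\nu$ for every $\varphi$ with $\mathsf{err}(\varphi)\le\delta$ and $|\mathsf{mean}(\varphi)-p|\le3\zeta$. Then every classifier has accuracy at most $(1+O(\zeta))/\sqrt{2\pi\nu q}$.*

**Construction.** Give each test its own tuple $C$ of $(b-1)k$ new variables. A *scale* is a number $s=2^j\in[\sqrt\delta/4,\,2k]$ with $j\in\mathbb Z$. The bound on $W$ implies $k/\sqrt\delta\le q^{1/4}$, so there are at most $\ln q$ scales. For each scale put
$$t_s=\left\lceil\frac{6s^2\ln^2q}{\delta}\right\rceil,\qquad D_s=\left\lceil\frac{6k^2\ln q}{s^2}\right\rceil,\qquad L_s=D_s\lceil4\sqrt q\,\rceil.$$
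The feature-vectors are the pairs $(v,j)$, where $v$ is an old or new variable and $j\in[q^3]$. Bags are weighted by their probability under the distribution in Figure 2.

> **Input:** A system of width $k$.
>
> **Steps:** Start with an empty list and label $0$.
> 1. For each scale $s$, create $t_s$ independent *slots*. In each slot, sample a test $(P,P',\tau)$ and an independent uniform $J\in[L_s]$. Append $J$ copies of $P$, $L_s-J$ copies of $P'$, and $L_s$ copies of the test's tuple $C$. Add $L_sak-(L_s-J)\tau$ to the label.
> 2. Append independent random blocks until the list has length $q$. Add $a$ to the label for each block.
> 3. For the resulting list $v_1,\dots,v_q$, sample distinct $j_1,\dots,j_q\in[q^3]$ uniformly. Output the bag $\{(v_i,j_i):i\in[q]\}$ with the accumulated label.
>
> *Figure 2: The distribution over bags.*

A slot at scale $s$ has length $bkL_s$. The total length of the slots is therefore a fixed multiple of $b$, and it satisfies
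$$\sum_st_s\,bkL_s=O\big(k^3\sqrt q\,(\ln^4q)/\delta\big)\le W.$$
So Step 2 is well defined, and the blocks fill at least $(1-\zeta)q$ positions. As $q$ is constant, all outcomes can be enumerated in polynomial time.

### 4.1 Proof of Lemma 4.1

Property 1 is immediate from the construction.

For property 2, extend a solution $z$ so that $z(C)=ak-z(P)$ for each test. This is possible because $ak-z(P)\in[0,(b-1)k]$. The sum of $z$ over each slot or block then equals its contribution to the label. Hence the classifier $(v,j)\mapsto z(v)$ satisfies every bag.

For property 3, fix a classifier $h$ and let $\varphi(v)$ be the average of $h(v,j)$ over $j$. Making the indices in Step 3 independent changes any probability by at most $1/q$, and we analyze this modified experiment. Given the list, the values $h(v_i,j_i)$ are now independent Bernoulli variables with means $\varphi(v_i)$. There are three cases.

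**Case 1: $\mathsf{err}(\varphi)>\delta$.** Tests with $|\mathsf e|<\sqrt\delta/2$ contribute at most $\delta/4$ to $\mathsf{err}(\varphi)$. Every other test has $s\le|\mathsf e|<2s$ for some scale $s$. Thus $\sum_s4s^2\Pr[|\mathsf e|\ge s]\ge3\delta/4$, and some scale $s$ satisfies
$$\Pr[|\mathsf e|\ge s]\ge\frac{\delta}{6s^2\ln q}.$$
With probability at least $1-1/q$, one of the $t_s$ slots at this scale draws a test with $|\mathsf e|\ge s$. Condition on all the tests drawn, and fix such a slot.

Sample in advance $L_s$ independent label sums $X_l$ for the tuple $P$, and $L_s$ independent label sums $Y_l$ for $P'$. Let the slot use $X_l$ for $l\le J$ and $Y_l$ for $l>J$. The predicted count of the whole bag, minus its label, is then
$$K+S_J,\qquad\text{where}\quad S_j=\sum_{l\le j}(X_l-Y_l-\tau).$$
Here $K$ collects the remaining terms, and $J$ is independent of $K$ and all the $S_j$ jointly.

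The increments of $S_j$ have mean $\mathsf e$ and lie in an interval of length $2k$. If $j'-j\ge D_s$, Lemma 2.1(i) gives
$$\Pr[S_j=S_{j'}]\le2\exp\big(-D_ss^2/(2k^2)\big)\le2q^{-3}.$$
Since $L_s\le q$, with probability at least $1-1/q$ no such pair of partial sums is equal. In that event at most $D_s$ values of $J$ give $K+S_J=0$. The accuracy of $h$ is therefore at most
$$\frac{D_s}{L_s}+\frac3q\le\frac1{4\sqrt q}+\frac3q<\frac1{\sqrt{2\pi\nu q}}.$$

**Case 2: $|\mathsf{mean}(\varphi)-p|>3\zeta$.** The blocks make independent bounded contributions to the predicted count minus the label. Their total has mean at least $3\zeta(1-\zeta)q\ge2\zeta q$ in absolute value. The slots contribute at most $\zeta q$ in absolute value. By Lemma 2.1(i), the accuracy is at most $2e^{-\Omega(\zeta^2q)}+1/q=O(1/q)$.

**Case 3: neither of the above.** Now $\mathsf{var}(\varphi)\ge\nu$. Given the list, the predicted count has variance $V=\sum_i\varphi(v_i)(1-\varphi(v_i))$. The blocks contribute at least $(1-\zeta)\nu q$ to $V$ in expectation. By Lemma 2.1(i), $V\ge(1-2\zeta)\nu q$ except with probability $2e^{-\Omega(\zeta^2q)}$. Lemma 2.2 bounds the accuracy by
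$$\frac1{\sqrt{2\pi(1-2\zeta)\nu q}}+O(1/q)=\frac{1+O(\zeta)}{\sqrt{2\pi\nu q}}.\qquad∎$$

## 5 Hardness for Arbitrary Proportions

Take $a=1$ and $b=2$. Let $c_1=\omega/(10C_0)$ and $\gamma=q^{-c_1}$, and start from an instance of Theorem 2.3.

**Construction.** There are two special variables $O$ and $I$. Each left vertex $u$ has variables $y_{u,i}$ for $i\in[R]$. Each right vertex $w$ has variables $f_{w,x}$ for $x\in\{0,1\}^R$.

Sample a uniform edge $e=(u,w)$ and a uniform $x\in\{0,1\}^R$. The random block is $(f_{w,x},f_{w,\mathbf 1-x})$. The random test is one of the following three equations, each chosen with probability $1/3$:
$$I-O=1,\qquad\sum_{i}(y_{u,i}-O)=1,\qquad f_{w,x}-O=\sum_ix_{\pi_e(i)}(y_{u,i}-O).$$
After moving the variables to the left, each equation has equally many positive and negative terms. It is therefore a test of width $k=R+1$.

We apply Lemma 4.1 with $\zeta=\gamma$ and $\delta=(\gamma/R)^2$. Its hypothesis holds because, for large $q$,
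$$W\le8R^5\gamma^{-2}\sqrt q\,\ln^5q\le q^{1/2+\omega}\le\zeta q.$$
This also gives the range of labels stated in Theorem 1.1.

### 5.1 Proof of Theorem 1.1

**Completeness.** Suppose $\Lambda$ satisfies every edge. Then $O=0$, $I=1$, $y_{u,i}=\mathbf 1[i=\Lambda(u)]$ and $f_{w,x}=x_{\Lambda(w)}$ form a solution.

**Soundness.** Suppose the instance has value at most $\gamma$, and let $\mathsf{err}(\varphi)\le\delta$. Each type of test has mean squared error at most $3\delta$. Since $\varphi(I)\le1$, the first test gives $\varphi(O)\le\sqrt{3\delta}$.

Write $F_w(x)=\varphi(f_{w,x})$. By the other two tests, the random variables
$$\sum_i\varphi(y_{u,i})-1\qquad\text{and}\qquad F_w(x)-\sum_ix_{\pi_e(i)}\varphi(y_{u,i})$$
both have $L^2$ norm $O(R\sqrt\delta)=O(\gamma)$.

Let $\mu_u$ be the probability vector proportional to $(\varphi(y_{u,i}))_i$, chosen arbitrarily if that vector is zero. The $\ell_1$ distance between the two vectors is $|\sum_i\varphi(y_{u,i})-1|$. Hence $F_w(x)-\frac12$ is within $O(\gamma)$ in $L^2$ of
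$$G_e(x):=\sum_i\mu_u(i)\big(x_{\pi_e(i)}-\tfrac12\big).$$
Given $w$, let $e'=(u',w)$ be a second, independent random edge at $w$. All these functions are bounded, so
$$\mathbb E\big(F_w(x)-\tfrac12\big)^2=\mathbb E[G_e(x)G_{e'}(x)]+O(\gamma)=\tfrac14\Pr[\pi_e(i)=\pi_{e'}(i')]+O(\gamma),$$
where $i\sim\mu_u$ and $i'\sim\mu_{u'}$ are independent.

The last probability is the expected value of a randomized labeling. Each left vertex $u$ draws its label from $\mu_u$. Each right vertex independently picks an incident edge $e'$ and takes the projection of a fresh sample from $\mu_{u'}$. The probability is thus at most $\gamma$, and
$$\mathsf{var}(\varphi)=\tfrac14-\mathbb E\big(F_w(x)-\tfrac12\big)^2\ge\tfrac14-O(\gamma).$$
By Lemma 4.1, every classifier has accuracy at most $(1+O(\gamma))\sqrt{2/(\pi q)}$. Taking $c=c_1/2$ completes the proof. ∎

**Proof of Corollary 1.2.** Run the oracle on the output of the reduction and compute the accuracy of its answer. The accuracy exceeds the threshold exactly when the Label Cover instance has value $1$. The oracle therefore lets us decide every problem in NP. In particular, we can decide whether a partial labeling of a collection extends to a satisfying classifier, and so fix the labels one at a time. ∎

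## 6 Hardness for a Common Proportion

We now use only tests with $\tau=0$. Their width must be $q^{o(1)}$ although the label set may be much larger, so we make the width depend on $d$ and not on $R$.

Let $p=a/b$ and $\zeta=\ln^{-2}q$. Let $r$ be the least integer with $2^{-c_0r}<\zeta^5/32$, and set
$$d=4^r,\qquad T=\lceil64d^4/\zeta^5\rceil,\qquad k=\max\{2d,b\},\qquad\delta=k^3(\ln^7q)/\sqrt q.$$
Then $d$ and $k$ are at most $(\ln q)^{O(1)}$, and $\delta=q^{-1/2+o(1)}$. Also $W=\zeta q$, as Lemma 4.1 requires. Start from an instance of Theorem 2.4 with parameters $r$ and $T$. Write $\mu_p$ for the $p$-biased product distribution on Boolean strings.

**Construction.** There is a variable $f_{u,x}$ for every vertex $u$ and every $x\in\{0,1\}^R$.

A random block is $(f_{u,x^1},\dots,f_{u,x^b})$ for a uniform vertex $u$. Independently for each coordinate $i$, the string $(x^1_i,\dots,x^b_i)$ is uniform among those with exactly $a$ ones. Each $x^l$ then has distribution $\mu_p$.

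A random test is of one of three equally likely types.

1. *Mean.* Sample two independent blocks, and test that their sums are equal.

2. *Linearity.* Sample a uniform $u$ and independent $x,y\sim\mu_p$. Obtain $x',y'$ by swapping $x_i$ and $y_i$ with probability $1/2$, independently for each $i$. Test $f_{u,x}+f_{u,y}=f_{u,x'}+f_{u,y'}$.

3. *Projection.* Sample an edge $e=\{u,w\}$ and independent $x,x'\sim\mu_p$ in $\{0,1\}^{R'}$. Partition $[R]$ into $d$ possibly empty classes, on each of which $\pi=\pi_{e,u}$ is injective. For $l\in[d]$, define $y^l,\tilde y^l\in\{0,1\}^R$ as follows. If $i$ is in class $l$, put $y^l_i=x_{\pi(i)}$ and $\tilde y^l_i=x'_{\pi(i)}$. Otherwise give both the same fresh $p$-biased bit. Let
$$\Sigma_u=\sum_{l=1}^d\big(f_{u,y^l}-f_{u,\tilde y^l}\big).$$
Define $\Sigma_w$ in the same way from $\pi_{e,w}$ and the same $x,x'$. Test $\Sigma_u=\Sigma_w$.

All tests have width at most $k$. In the third test, injectivity ensures that each $y^l$ and each $\tilde y^l$ has distribution $\mu_p$. Moreover,
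$$\sum_{l=1}^d(y^l_i-\tilde y^l_i)=x_{\pi(i)}-x'_{\pi(i)}\qquad\text{for every }i\in[R].\tag{3}$$

**Completeness.** If $\Lambda$ satisfies every edge, set $f_{u,x}=x_{\Lambda(u)}$. Every block sums to $a$, the first two tests hold directly, and the third holds by (3).

### 6.1 Analysis for a fixed fractional assignment

Suppose the instance has value less than $\zeta^5/32$. Fix $\varphi$ with $\mathsf{err}(\varphi)\le\delta$ and $|\mathsf{mean}(\varphi)-p|\le3\zeta$.

Put $F_u(x)=\varphi(f_{u,x})$ and $\chi(t)=(t-p)/\sqrt{p(1-p)}$. The products $\prod_{i\in A}\chi(x_i)$, for $A\subseteq[R]$, form an orthonormal basis of $L^2(\mu_p)$. In this basis write
$$F_u(x)=m_u+\sum_i\xi_{u,i}\,\chi(x_i)+H_u(x),$$
where $H_u$ contains the terms with $|A|\ge2$. Since $F_u$ takes values in $[0,1]$, we have $\|\xi_u\|_2^2\le1/4$. For a map $\pi$, let $\pi\xi$ be the vector with entries $(\pi\xi)_j=\sum_{i\in\pi^{-1}(j)}\xi_i$.

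**Lemma 6.1.** *For a uniform vertex $u$, we have $\operatorname{Var}(m_u)\le\delta$ and $\mathbb E\|H_u\|_2^2\le2\delta$. For a uniform edge $e=\{u,w\}$,*
$$\mathbb E\|\pi_{e,u}\xi_u-\pi_{e,w}\xi_w\|_2^2=O(d^2\delta).$$

*Proof.* Each type of test has mean squared error at most $3\delta$. Given its two vertices $u,w$, the mean test has expected error $b(m_u-m_w)$. Hence $2b^2\operatorname{Var}(m_u)\le3\delta$.

In the linearity test, $x,y$ are independent, and so are $x',y'$. Each of the other four pairs of queries has covariance $\sum_{A\ne\emptyset}2^{-|A|}\widehat F_u(A)^2$. The mean squared error at $u$ is therefore
$$\sum_{A\ne\emptyset}\big(4-8\cdot2^{-|A|}\big)\widehat F_u(A)^2\ge2\|H_u\|_2^2.$$

In the projection test the constant terms cancel. By (3), the linear terms contribute
$$\sum_j(\pi_{e,u}\xi_u-\pi_{e,w}\xi_w)_j\big(\chi(x_j)-\chi(x'_j)\big),$$
whose $L^2$ norm is $\sqrt2\,\|\pi_{e,u}\xi_u-\pi_{e,w}\xi_w\|_2$. The remaining terms have norm at most $2d(\|H_u\|_2+\|H_w\|_2)$. Apply the triangle inequality, square, and average over edges, using regularity of the graph. ∎

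**Lemma 6.2.** *At most a $\zeta$ fraction of the vertices have $\|\xi_u\|_\infty>\zeta$.*

*Proof.* Define
$$A_u=\{i:|\xi_{u,i}|\ge\zeta/4\},\qquad A'_u=\{i:|\xi_{u,i}|\ge\zeta/(4d)\}.$$
Then $|A_u|\le4/\zeta^2$ and $|A'_u|\le4d^2/\zeta^2$.

Call $e=\{u,w\}$ *good* if its two maps are injective on $A'_u$ and $A'_w$ respectively, and $\|\pi_{e,u}\xi_u-\pi_{e,w}\xi_w\|_2\le\zeta/4$. By smoothness and Lemma 6.1, the fraction of edges that are not good is at most
$$\frac{16d^4}{\zeta^4T}+O(d^2\delta/\zeta^2)\le\zeta/2.$$

Suppose the lemma fails. Then at least a $\zeta/2$ fraction of the edges are good and have an endpoint $u$ with $|\xi_{u,i}|>\zeta$ for some $i$. Fix such an edge and let $j=\pi_{e,u}(i)$.

The other coefficients of $\xi_u$ in the preimage of $j$ have total magnitude less than $\zeta/4$. Thus $|(\pi_{e,u}\xi_u)_j|>3\zeta/4$, and so $|(\pi_{e,w}\xi_w)_j|>\zeta/2$. The preimage of $j$ at $w$ contains at most one member of $A'_w$, and its other coefficients have total magnitude less than $\zeta/4$. It must therefore contain a member of $A_w$.

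Now label each vertex $u$ by a uniform member of $A_u$, or arbitrarily if $A_u$ is empty. Each edge considered above is satisfied with probability at least $\zeta^4/16$. The instance then has value at least $\zeta^5/32$, a contradiction. ∎

The last ingredient is a lower tail bound, proved by Cramér's change of measure.

**Lemma 6.3.** *For every $\varepsilon\in(0,1)$ there is $\varepsilon'>0$ such that the following holds for large $q$. Let $Z=-\sum_i\xi_i\chi(x_i)$ with $x\sim\mu_p$, where*
$$\|\xi\|_\infty\le\zeta\qquad\text{and}\qquad\|\xi\|_2^2\ge\eta:=(1+\varepsilon)p^2/\ln q.$$
*Then $\mathbb E(Z-m)_+^2\ge q^{-1/2+\varepsilon'}$ for every $m\in[0,p+4\zeta]$.*

*Proof.* Scaling $\xi$ down does not increase $(Z-m)_+$, so we may assume $\|\xi\|_2^2=\eta$. Put $z_0=(1+\varepsilon/4)p$ and $\theta=z_0/\eta=O(\ln q)$.

The function $\psi(t)=\ln\mathbb Ee^{-t\chi(x_1)}$ satisfies, near zero,
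$$\psi(t)=t^2/2+O(|t|^3),\qquad\psi'(t)=t+O(t^2),\qquad\psi''(t)=O(1).$$
Since $\theta\|\xi\|_\infty=o(1)$, we get $\ln\mathbb Ee^{\theta Z}=(1+o(1))\theta^2\eta/2$.

Consider the product measure whose density is proportional to $e^{\theta Z}$. Under it, $Z$ has mean $\sum_i\xi_i\psi'(\theta\xi_i)=z_0+o(1)$ and variance $O(\eta)=o(1)$. By Chebyshev's inequality, an event of the form $|Z-z_0|\le o(1)$ has probability at least $1/2$ under this measure. Under $\mu_p$, the same event has probability at least
$$\tfrac12\,e^{-\theta(z_0+o(1))}\,\mathbb Ee^{\theta Z}=\exp\Big(-(1+o(1))\frac{z_0^2}{2\eta}\Big)=q^{-\frac{(1+\varepsilon/4)^2}{2(1+\varepsilon)}+o(1)}.$$
On this event $Z-m\ge\varepsilon p/8$. The lemma follows because $(1+\varepsilon/4)^2<1+\varepsilon$. ∎

### 6.2 Completing the proof of Theorem 1.3

Call a vertex $u$ *typical* if
$$\|\xi_u\|_\infty\le\zeta,\qquad m_u\le p+4\zeta,\qquad\|H_u\|_2^2\le\delta/\zeta.$$
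Note that $\mathbb Em_u=\mathsf{mean}(\varphi)$. By Lemmas 6.1 and 6.2, the fraction of vertices that are not typical is at most $\zeta+\delta/\zeta^2+2\zeta=O(\zeta)$.

Let $u$ be typical and put $Z_u=-\sum_i\xi_{u,i}\chi(x_i)$. Since $F_u\ge0$, we have $H_u\ge Z_u-m_u$ pointwise. Therefore
$$\mathbb E(Z_u-m_u)_+^2\le\delta/\zeta=q^{-1/2+o(1)}.$$
Lemma 6.3, applied with $\varepsilon/2$, now forces $\|\xi_u\|_2^2<(1+\varepsilon/2)p^2/\ln q$. Every other vertex has $\|\xi_u\|_2^2\le1/4$. By Parseval's identity,
$$\begin{aligned}\mathsf{var}(\varphi)&=\mathbb E\big[m_u-m_u^2-\|\xi_u\|_2^2-\|H_u\|_2^2\big]\\&\ge p(1-p)-\frac{(1+\varepsilon/2)p^2}{\ln q}-O(\zeta).\end{aligned}$$

Apply Lemma 4.1 with $\nu$ equal to this lower bound. All tests have $\tau=0$, so the resulting collection is $(q,p)$-uniform. It is realizable when the Smooth Label Cover instance has value $1$. In the soundness case, by (1), every classifier has accuracy at most
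$$\frac{1+O(\zeta)}{\sqrt{2\pi\nu q}}=\beta(q,p)\left(1+\frac{(1+\varepsilon/2)\,p}{2(1-p)\ln q}+O(\ln^{-2}q)\right).$$
For large $q$ this is below the bound in Theorem 1.3. ∎

## 7 Conclusion

We determined the accuracy at which the weak learning oracle of Makhija and Saket stops being efficiently implementable on realizable data. The threshold is asymptotically $\sqrt{2/(\pi q)}$, and an oracle slightly above it yields perfect classifiers. With a common proportion $p\le1/2$, the best efficient relative gain over a biased coin is $(1+o(1))\,p/(2(1-p)\ln q)$. At $p=1/2$, letting the labels vary by $q^{1/2+\omega}$ already makes the gain polynomially small.

**Limitations.** Our results are theoretical and concern accuracy on the training bags. The algorithms output unrestricted labelings, so they carry no generalization guarantee. Their analysis also uses exact realizability and the distinctness of the feature-vectors within a bag. We do not determine the threshold for noisy labels or repeated feature-vectors, nor the best exponent $c$ in Theorem 1.1.

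## References

- [ALMSS98] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- [BRS17] J. Briët, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017.
- [CW04] M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. *Proc. FOCS*, 2004.
- [DG19] I. Dinur and K. Golubev. Direct sum testing: the general case. *Proc. APPROX/RANDOM*, 2019.
- [FL06] U. Feige and M. Langberg. The RPR² rounding technique for semidefinite programs. *J. Algorithms*, 2006.
- [GL17] V. Guruswami and E. Lee. Towards a characterization of approximation resistance for symmetric CSPs. *Theory of Computing*, 2017.
- [GRSW16] V. Guruswami, P. Raghavendra, R. Saket and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 2016.
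- [GS23] V. Guruswami and R. Saket. Hardness of learning Boolean functions from label proportions. *Proc. FSTTCS*, 2023. arXiv:2403.19401.
- [GT05] V. Guruswami and L. Trevisan. The complexity of making unique choices: approximating 1-in-k SAT. *Proc. APPROX/RANDOM*, 2005.
- [Hoe56] W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1956.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
- [KM13] S. Khot and D. Moshkovitz. NP-hardness of approximately solving linear equations over reals. *SIAM J. Comput.*, 2013.
- [KO09] S. Khot and R. O'Donnell. SDP gaps and UGC-hardness for Max-Cut-Gain. *Theory of Computing*, 2009.
- [MS25] Y. Makhija and R. Saket. Weak to strong learning from aggregate labels. *Proc. UAI*, PMLR 286, 2025. Numbering follows arXiv:2411.06200.
- [Raz98] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
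- [Sak21] R. Saket. Learnability of linear thresholds from label proportions. *Proc. NeurIPS*, 2021.
- [Sak22] R. Saket. Algorithms and hardness for learning linear thresholds from label proportions. *Proc. NeurIPS*, 2022.
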